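# Rounds versus Length of the Receiver's Public Discussion in Covert Secret Key Generation over Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob each wish to agree on a secret key with Charlie over $n$ uses of a binary-input multiple access channel, undetected by a warden Willie. Zhang, Zhou and Zhang keep Charlie silent. We ask how much, and how often, he has to speak. We assume a nondegenerate finite channel with conditionally independent outputs, and a common secrecy and covertness level $\tau\to0$ with $\tau=n^{-o(1)}$.

When Willie's channel dominates Charlie's in relative entropy, the threshold for the total length of $t$ public replies is
$$\ell_t^*=\tau\,(n/\tau)^{2^{t-1}/(2^t-1)},$$
with exponents $1,\frac23,\frac47,\frac8{15},\dots$ in $n$. At length $o(\ell_t^*)$ both key rates are zero. At length $\omega(\ell_t^*)$ and $t\ge2$, the entire outer bound of Zhang, Zhou and Zhang is achievable. For these channels, positive rates at length $O(\sqrt{n\tau})$ take $\log_2\log n\pm O(1)$ replies. Without assuming domination, if Charlie speaks only after the transmission, with at least $\log_2\log n$ replies allowed and total length $r\sqrt{n\tau}$, the sum capacity falls short of the outer bound by $\Theta(1/r)$ as $r\to\infty$.

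## I. Introduction

Maurer [1] and Ahlswede and Csiszár [2] showed that public discussion can produce a secret key even when the eavesdropper has the better channel. The amount of discussion required was studied by Csiszár and Narayan [3], Tyagi [4], and Liu, Cuff and Verdú [5]. Bafna *et al.* [6] and Golowich and Sudan [7] proved that additional rounds can greatly shorten the discussion. Their examples are pointer-chasing sources, built separately for each number of rounds.

Under a covertness constraint, $n$ channel uses carry only order $\sqrt n$ bits [8], [9], and the same holds over a multiple access channel (MAC) [10]. Tahmasbi and Bloch [11], [12] introduced covert secret key (CSK) generation and found its point-to-point capacity for conditionally independent outputs. Their receiver sends one public message of length order $n$, roughly the square of the key length. Covert expansion of an existing key was studied in [13], [14]. In [14], a pre-shared key confines the transmission to order $\sqrt n$ secret positions.

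Zhang, Zhou and Zhang [15] extended CSK generation to a MAC. They motivate their receiver, Charlie, as a submarine, and he sends nothing. Their inner bound vanishes when Willie has the better channel, although their outer bound stays positive. Against such a warden, the protocols of [12] and [15] leave the submarine a choice between order $n$ bits of speech and no key. This paper determines what lies between these extremes.

### A. Main Contributions

All results use the channel assumptions of Section II-A.

Our main converse holds when Willie dominates Charlie (Definition 3). If Charlie sends $t$ replies of total length $\ell$, and the combined secrecy and covertness divergence is $\Lambda$, then reliable keys have total length
$$O\big((\ell+\Lambda)^{1-2^{-t}}\Lambda^{2^{-t}}+1\big).$$
The bound does not depend on the blocklength. It allows adaptive channel inputs and unlimited public messages from Alice and Bob.

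For $\Lambda$ of order $\tau$ and keys of order $\sqrt{n\tau}$, we give a protocol that needs no pre-shared key and meets this bound up to a constant factor, uniformly in $t$. A second reply already lowers the length from order $n$ to $n^{2/3}\tau^{1/3}$. Thus one fixed channel separates every constant number of replies from the next by a polynomial factor.

Without assuming domination, we also find the order of the loss caused by a budget of $r\sqrt{n\tau}$, when Charlie speaks after the transmission and may reply $\log_2\log n$ times.

The protocol iterates the secret-position idea of [14], combined with Maurer's masking step [1] and MAC resolvability [16]. The converse combines the telescoping argument of Csiszár and Körner [17] with a sequential coupling in the manner of Marton [18]. To our knowledge, lower bounds on the length or the number of the receiver's replies in CSK generation have not appeared before.

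### B. Organization of the Paper

Section II describes the model, and Section III states the results. Sections IV and V contain the achievability and converse proofs. Section VI lists open questions. Supporting lemmas are proved in the appendices.

## II. Problem Formulation

### Notation

Logarithms are natural unless a base is shown. We write $V$ for total variation distance and $P^{\rm U}$ for a uniform law. A divergence between conditional laws is averaged over the conditioning variables. The positive constants $c,C$ depend only on the channel and may change between occurrences. A subscript shows any further dependence.

### A. Key Generation with Limited Replies

Each transmitter sends either its innocent symbol or a *pulse*. We denote the joint input by $X\in\{0,1,2,3\}$, meaning a pulse from nobody, from Alice only, from Bob only, or from both. The channel is memoryless. On input $x$, the outputs $(Y,Z)$ of Charlie and Willie have law $P_x\times Q_x$ on finite alphabets. We assume throughout that:

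- **(A1)** $P_0$ and $Q_0$ have full support.
- **(A2)** $Q_0$ is not in the convex hull of $Q_1,Q_2,Q_3$.
- **(A3)** $P_1\ne P_0$ and $P_2\ne P_0$.

Put $D_x=D(P_x\|P_0)$, $L_x=P_x/P_0$ and $\Delta_x=Q_x/Q_0-1$. Let $\|\cdot\|$ be the norm of $L^2(Q_0)$, and let $\lambda$ be the largest value of $1/P_0$ and $1/Q_0$. For an input law $p$, let $P_p,Q_p$ be the output laws and $|p|=1-p(0)$. By (A2) and Pinsker's inequality,
$$D(Q_p\|Q_0)\ge c|p|^2. \tag{1}$$

**Definition 1.** A protocol follows a fixed schedule of $n$ channel uses and public messages with fixed finite alphabets. The three parties have independent, finite-valued local randomness.

- A transmitter's inputs, messages and key $K_i\in[M_i]$ are functions of its randomness and the transcript so far.
- Charlie's messages, called *replies*, and his estimates $\hat K_1,\hat K_2$ are functions of his randomness, his outputs so far and the transcript so far.

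A *$(t,\ell)$-protocol* has at most $t$ replies, and the logarithms of their alphabet sizes sum to at most $\ell$. It is *open-loop* if all replies come after the last channel use.

The protocols of [15] have $t=0$.

### B. Performance Metric

Let $F$ be the full transcript and $K=(K_1,K_2)$. Following [15], we measure reliability, secrecy and covertness by
$$P_{\rm e}=\Pr\{\hat K\ne K\},\qquad S=D(P_{KFZ^n}\|P^{\rm U}\times P_{Z^n}),\qquad L=D(P_{Z^n}\|Q_0^n).$$
The *leakage* is
$$\Lambda=S+L=D(P_{KFZ^n}\|P^{\rm U}\times Q_0^n).$$

Fix $\tau=\tau_n\to0$ with $\tau=n^{-o(1)}$, and put $k=\sqrt{n\tau}$. The parameters $t$ and $\ell$ may depend on $n$.

**Definition 2.** A pair $(R_1,R_2)\ge0$ is achievable if there are $(t,\ell)$-protocols with $P_{\rm e}\to0$, with $S,L\le\tau$ for large $n$, and with $\liminf(\log M_i)/k\ge R_i$. The closed convex hull of these pairs is $\mathcal C(t,\ell)$. Restricting to open-loop protocols gives $\mathcal C^{\rm ol}(t,\ell)$.

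**Definition 3.** Willie *dominates* Charlie if, for some $\eta<1$,
$$D(P_p\|P_0)\le\eta\,D(Q_p\|Q_0)\quad\text{for every law }p\text{ on }\{0,1,2,3\}.$$

Domination holds if Charlie's channel has the same law as Willie's followed by a channel with positive entries. Indeed, that last channel ignores its input with some positive probability, so it contracts divergence by convexity.

## III. Results and Discussions

Define
$$\mathcal W=\{w\in[0,\infty)^2:\|w_1\Delta_1+w_2\Delta_2\|^2\le2\},$$
$$\mathcal R_{\rm out}=\bigcup_{w\in\mathcal W}[0,w_1D_1]\times[0,w_2D_2].$$
Both sets are compact and convex, and $\mathcal R_{\rm out}$ is the outer bound in [15, Theorem 1]. Let $R_\Sigma$ be its largest sum rate.

For $t\ge1$, put
$$\ell_t^*=k\,(k/\tau)^{1/(2^t-1)}=\tau\,(n/\tau)^{2^{t-1}/(2^t-1)}. \tag{2}$$
For large $n$, this decreases in $t$, exceeds $k$, and is at most $2k$ when $t\ge\log_2\log n$.

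**Theorem 1.** There is a constant $C$ such that, if $t\ge2$ and $\ell\ge x\ell_t^*$ for a fixed $x>C$, then
$$\mathcal C^{\rm ol}(t,\ell)\supseteq(1-C/x)\,\mathcal R_{\rm out}.$$

**Theorem 2.** If Willie dominates Charlie, then every $(t,\ell)$-protocol, of any blocklength, satisfies
$$(1-P_{\rm e})\log(M_1M_2)\le C(\ell+\Lambda)^{1-2^{-t}}\Lambda^{2^{-t}}+\log2.$$

**Theorem 3.** For all $t$ and $\ell$, $\mathcal C^{\rm ol}(t,\ell)\subseteq\mathcal R_{\rm out}$. If $\ell\le rk$ for a fixed $r\ge0$, every pair in $\mathcal C^{\rm ol}(t,\ell)$ satisfies
$$R_1+R_2\le R_\Sigma-\frac{c}{1+r}.$$

**Corollary 4.**

1. If Willie dominates Charlie, $t\ge1$ and $\ell=o(\ell_t^*)$, then $\mathcal C(t,\ell)=\{(0,0)\}$.
2. If $t\ge2$ and $\ell=\omega(\ell_t^*)$, then $\mathcal C^{\rm ol}(t,\ell)=\mathcal R_{\rm out}$.
3. If Willie dominates Charlie and $\ell=O(k)$, a nonzero rate requires $t\ge\log_2\log n-O(1)$.
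4. If $t\ge\log_2\log n$, the largest sum rate in $\mathcal C^{\rm ol}(t,rk)$ is $R_\Sigma-\Theta(1/r)$ as $r\to\infty$.

*Proof.* We have $(\ell_t^*)^{1-2^{-t}}\tau^{2^{-t}}=k$ and $\Lambda\le2\tau$. For $t\ge1$, Theorem 2 therefore bounds the total key length by
$$Ck\big((\ell+2\tau)/\ell_t^*\big)^{1-2^{-t}}+O(1).$$
This gives part 1. It also gives part 3, because $\ell_t^*/k\to\infty$ along any subsequence on which $t-\log_2\log n\to-\infty$. Parts 2 and 4 combine Theorems 1 and 3. ∎

Four comments explain the scope of these results.

Firstly, the exponents have a simple origin. Suppose $b$ pulses are spread over $N$ slots. Hiding the slots from Willie costs order $b^2/N$ nats of key. A reply of length $O(N)$ about those slots then yields order $b$ nats of key. One reply thus turns a key of length $s$ into one of order $\sqrt{s\ell}$, and the tolerance $\tau$ plays the role of the initial key. Theorem 2 says that no protocol improves on this recursion. The same exponents occur in batched bandit problems [19].

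Secondly, the threshold is also tight for $t=1$: one reply of length $O(n)$ gives positive rates (Section IV-B). Against a dominating warden, the linear length in [12] is unavoidable with a single reply.

Thirdly, some assumption is needed in Theorem 2. If $D_i>D(Q_i\|Q_0)$ for a user $i$, then [15] obtains a positive rate with no reply.

Finally, [15] asks only that $S\to0$. Theorems 1 and 3 hold under that requirement with the same proofs. Theorem 2, used with $\Lambda\le1$, gives the same exponents of $n$ and the same bound on the number of replies.

**Example.** Let Charlie and Willie observe the OR of the two inputs through independent binary symmetric channels, with crossover probabilities $0.2$ and $0.1$ respectively. Willie dominates Charlie, so a silent Charlie has zero key rates. The region $\mathcal R_{\rm out}$ is the triangle $R_1+R_2\le R_\Sigma\approx0.441$. The thresholds are:

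| Replies $t$ | 1 | 2 | 3 | 4 | $\lceil\log_2\log n\rceil$ |
|---|---|---|---|---|---|
| Order of $\ell_t^*$ | $n$ | $n^{2/3}\tau^{1/3}$ | $n^{4/7}\tau^{3/7}$ | $n^{8/15}\tau^{7/15}$ | $\sqrt{n\tau}$ |

## IV. Achievability Proof of Theorem 1

We first describe a stage that uses one reply, assuming that Charlie is told two private indices. We then chain $t$ stages, using the keys of each stage to deliver the indices of the next.

### A. Auxiliary Coding Scheme

A *hidden stage* has $N$ frames of $J$ channel uses each. Its other parameters are an integer $\Gamma$, key sizes $M_1,M_2$, and pulse probabilities $\theta_1,\theta_2\in(0,1/4]$. Put
$$\theta=\max_i\theta_i,\qquad b_i=\theta_iN,\qquad q=\lceil(e\lambda)^N\rceil.$$

The public codebook contains patterns $T_i(v)\in[J]^N$ and masks $\phi_i(v,s)\in\mathbb Z_q$, for $i\in[2]$, $v\in[\Gamma]$ and $s\in[M_i]$. All entries are independent and uniform. Partition $[0,1)$ into intervals $I_{\mathbf y}$ of length $P_0^N(\mathbf y)$, indexed by $\mathbf y\in\mathcal Y^N$.

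1. User $i$ draws a uniform index $W_i\in[\Gamma]$. The pattern $T_i(W_i)$ assigns that user one *slot* per frame. In each slot the user independently sends a pulse with probability $\theta_i$, and elsewhere sends none.
2. Charlie is told $W_1,W_2$. He collects the outputs in user $i$'s slots into $\tilde{\mathbf Y}_i$. In a frame where the two slots coincide, he substitutes two fresh independent samples from $P_0$.
3. He draws a uniform point in $I_{\tilde{\mathbf Y}_i}$, multiplies it by $q$ and rounds down, obtaining $\Theta_i\in\mathbb Z_q$. This is a stochastic map between finite sets, and it takes $P_0^N$ to the uniform law.
4. He draws independent uniform keys $K_i\in[M_i]$ and replies with $(F_1,F_2)$, where $F_i=\Theta_i+\phi_i(W_i,K_i)\bmod q$.

The reply has length at most $CN$. A *plain stage* is the same, except that $J=2$, $\Gamma=1$, and user $i$ always has slot $i$. It needs no indices.

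For a given codebook, let $\Lambda_{\rm st}$ be the divergence of the law of $(K_1,K_2,F_1,F_2,Z^{NJ})$ from $P^{\rm U}\times Q_0^{NJ}$.

**Lemma 5.** The following hold on average over the codebook.

1. Let $0<\zeta<1/2$ and $\log M_i\le(D_i-4\zeta)b_i$. If the stage is plain, or if $J\ge C_\zeta$, user $i$ can decode $K_i$ with error probability at most $4e^{-c_\zeta b_i}$.
2. A plain stage has $\mathbb E\Lambda_{\rm st}\le C\theta^2N$.
3. A hidden stage has
$$\mathbb E\Lambda_{\rm st}\le\Big(1+\frac C{\sqrt J}\Big)\frac{\|b_1\Delta_1+b_2\Delta_2\|^2}{2NJ}+\frac{2e^{C\theta^2N}}{\Gamma}. \tag{3}$$

The proof is in Appendix A.

### B. Key Generation Scheme

**Parameters.** We may replace $t$ by $\min\{t,\lceil\log_2\log n\rceil\}$, since this at most doubles $\ell_t^*$. Fix $w\in\mathcal W$ with positive entries. Put $D_*=\min\{D_1,D_2\}$ and fix $0<\zeta<\min\{1/2,D_*/8\}$.

Let $B\ge4$ be a large constant depending only on the channel, and fix $0<\epsilon<1/B$. Until the last paragraph of the proof, the constants $C$ do not depend on $B$. For $0\le u\le t-1$, set
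$$\sigma=\frac{\epsilon k}{\ell_t^*}\le\epsilon,\qquad N_u=\Big\lceil\frac{B2^{-u}k}{\sigma}\Big\rceil,\qquad k_u=\max\{2^{-u}\sigma^{2^u-1}k,\ n^{1/10}\}.$$
Uniformly in $u$, we have $N_u\ge n^{1/2-o(1)}$ and $2^uN_u\le2B\ell_t^*/\epsilon\le n^{2/3+o(1)}$. For large $n$, it follows that $k_0=k$ and
$$k_u^2/N_u\le\max\{2^{-u}\sigma^{2^{u+1}-1}k/B,\ n^{-1/4}\}.$$
By (2), $\sigma^{2^t-1}k=\epsilon^{2^t-1}\tau$. Hence
$$\frac{k_u^2}{N_u}\le\frac{2k_{u+1}}B\quad(u\le t-2),\qquad \frac{k_{t-1}^2}{N_{t-1}}\le\epsilon\tau+n^{-1/4}. \tag{4}$$

Stage $u$ has $N_u$ frames. Stage $t-1$ is plain. Each stage $u\le t-2$ is hidden, with $\Gamma_u=\lceil e^{D_*k_{u+1}/4}\rceil$ and frame length
$$J_0=\lfloor(1-2\epsilon)n/N_0\rfloor,\qquad J_u=\lfloor\epsilon2^{-u}n/N_u\rfloor\quad(1\le u\le t-2).$$
These lengths tend to infinity uniformly. The stages occupy disjoint time intervals of total length at most $(1-\epsilon)n+o(n)$. No pulses are sent outside these intervals.

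The mean pulse counts and key sizes are as follows.

- Stage $u\ge1$ has $b_1=b_2=k_u$, and both key sizes equal $\Gamma_{u-1}$.
- Stage $0$ has $b_i=(1-B\epsilon)w_ik$ and $M_i=\lfloor e^{(D_i-4\zeta)b_i}\rfloor$.

In every stage, $\theta\le Ck_u/N_u\le1/4$ for large $B$ and $n$, and part 1 of Lemma 5 applies.

**Discussion.** After all transmissions, Charlie sends the reply of stage $t-1$. Then, for $u=t-1,\dots,1$:

1. User $i$ decodes the key $K_i^{(u)}$ of stage $u$ and announces $K_i^{(u)}+W_i^{(u-1)}\bmod\Gamma_{u-1}$.
2. Charlie subtracts his keys to obtain the indices, and sends the reply of stage $u-1$.

The final keys are those of stage $0$. This is an open-loop protocol with $t$ replies.

**Secrecy and covertness.** Consider first the ideal run, in which every decoded key is replaced by Charlie's key. Given the codebooks, its stages are independent.

Let $\Psi_0$ consist of the keys, the reply and Willie's outputs in stage $0$. For $u\ge1$, define $\Psi_u$ in the same way, with $K^{(u)}+W^{(u-1)}$ in place of the keys. Given all variables of stages $0,\dots,u-1$, this replacement is a fixed translation, which preserves the uniform law. The conditional divergence of $\Psi_u$ from its target law therefore equals $\Lambda_{\rm st}^{(u)}$. By convexity, conditioning only on $\Psi_0,\dots,\Psi_{u-1}$ cannot increase it. The chain rule gives
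$$\Lambda_{\rm ideal}\le\sum_u\Lambda_{\rm st}^{(u)}.$$

We bound the expectation of each summand. By (4), the last term of (3) is at most $2e^{-cn^{1/10}}$ when $B$ is large. For stage $0$, the first term is at most
$$(1+o(1))\frac{(1-B\epsilon)^2}{1-2\epsilon}\,\tau\le(1-B\epsilon+o(1))\tau.$$
For the other hidden stages, the first terms sum to at most
$$C\sum_{u=1}^{t-2}\frac{4^{-u}\epsilon^2k^2+n^{1/5}}{\epsilon2^{-u}n}\le C\epsilon\tau+o(\tau).$$
The plain stage contributes at most $C\epsilon\tau+o(\tau)$, again by (4). For large $B$, we conclude that
$$\mathbb E\Lambda_{\rm ideal}\le(1-\epsilon+o(1))\tau.$$

**Reliability.** Given the codebooks, let $\delta$ be the probability that some decoder errs in the ideal run. Lemma 5 gives $\mathbb E\delta\le8t\,e^{-c_\zeta n^{1/10}}$. The real and ideal runs have the same $Z^n$, and they agree entirely outside this error event. Fano's inequality bounds the difference between their values of $H(K,F|Z^n)$. Thus
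$$P_{\rm e}\le\delta,\qquad \Lambda\le\Lambda_{\rm ideal}+O(n)\delta+H_b(\delta),$$
where $H_b$ is the binary entropy. By concavity of $H_b$, $\mathbb E[\Lambda+P_{\rm e}]\le\tau$ for large $n$. Some choice of codebooks therefore has $S,L,P_{\rm e}\le\tau$.

**Rates and length.** The rates are $(1-B\epsilon)w_i(D_i-4\zeta)$. The replies have total length at most $C\sum_uN_u\le CB\ell_t^*/\epsilon$. Take $\epsilon$ to be a sufficiently large channel constant divided by $x$. Letting $\zeta\to0$ and taking the closure over $w$ proves Theorem 1. ∎

The same argument applies to a single plain stage with $N=\lfloor n/2\rfloor$ and $b_1=b_2=ck$, for small $c$. It gives positive rates with one reply of length $O(n)$.

## V. Converse Proofs

Let $A=(A_1,A_2)$ be the local randomness of the transmitters, and let $\Omega$ be Charlie's. For the analysis, append to the schedule a final announcement of $K$ by the transmitters. The symbol $F$ still denotes the original transcript.

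A *cut* is a moment in this schedule. At a cut, let $m$ be the number of channel uses so far, $G$ the transcript so far, and $O=(\Omega,Y^m)$. The inputs $X^m$ are functions of $(A,G)$. With $\Pi^0=P_\Omega\times P_0^m$, the joint law factors as
$$P(a,o,g)=P(a)\,\alpha(a,g)\,\beta(o,g)\,\Pi^0(o)\prod_{j\le m}L_{x_j}(y_j). \tag{5}$$
Here $\alpha$ indicates that the transmitters' messages in $g$ are consistent with $a$, and $\beta$ indicates that the replies are consistent with $o$.

No party observes Willie's outputs, so $Z^m$ has law $\prod_jQ_{X_j}$ given $(A,O,G)$. At every cut,
$$D(P_{Z^m|G}\|Q_0^m)\le\Lambda,\qquad H(G|A)\le\ell. \tag{6}$$
The first bound holds because $G$ is a function of $(F,K)$. The second holds because $A$ and the replies determine $G$.

At the last cut, $G=(F,K)$. Since $H(K|F)\ge\log(M_1M_2)-\Lambda$, Fano's inequality gives
$$(1-P_{\rm e})\log(M_1M_2)\le I(K;O|F)+\Lambda+\log2. \tag{7}$$

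### A. Proof of Theorem 2

**A weak additional output.** Give Charlie an extra bit $B_j$ at each channel use, which the protocol ignores. Given the input, it is independent of the other outputs and has mean $\frac12+\epsilon\mathbf 1\{X_j\ne0\}$.

Under an input law $p$, we have $\Pr\{X\ne0|Y\}\le2\lambda|p|$. By the chain rule and $D\le\chi^2$, the extra bit increases $D(P_p\|P_0)$ by at most $16\epsilon^2\lambda^2|p|^2$. By (1), Willie still dominates Charlie if $\epsilon$ is a small enough channel constant.

In this subsection and Appendix B, $Y$, $P_x$, $\lambda$ and $\eta$ refer to the enlarged channel. We write $O'$ for $O$ with the extra bits removed.

**A potential.** At a cut, define
$$\pi(g)=\sum_o\beta(o,g)\Pi^0(o),\qquad \Pi_g(o)=\frac{\beta(o,g)\Pi^0(o)}{\pi(g)}.$$
Thus $\Pi_g$ is the law that Charlie's observation would have, given the transcript, if his outputs were pure noise. Put
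$$h=D(P_{O|G}\|\Pi_G),\qquad \nu_j=\Pi_G(Y_j=\cdot\mid\Omega,Y^{j-1}),\qquad v_j=V(\nu_j,P_0).$$

**Lemma 6.** If Willie dominates Charlie, then at every cut
$$h\le\Lambda+C\sum_j\mathbb E[\mathbf 1\{X_j\ne0\}\,v_j], \tag{8}$$
$$\sum_j\mathbb E\,v_j^2\le C(\ell+\Lambda). \tag{9}$$

The proof is in Appendix B. Informally, $v_j$ measures how much the replies say about position $j$. By (8), only positions that carry a pulse count.

Under $\Pi_g$, the extra bits are uniform and independent of $O'$. The chain rule and Pinsker's inequality therefore give
$$h\ge D(P_{B^m|GO'}\|P^{\rm U})\ge2\epsilon^2\sum_j\mathbb E\big[\Pr\{X_j\ne0|G,O'\}^2\big]. \tag{10}$$
So while $h$ is small, Charlie cannot locate the pulses.

**The effect of one reply.** By adding empty replies, we may assume there are exactly $t$. For $s<t$, let $h^{(s)}$ be the value of $h$ just before reply $s+1$. Let $h^{(t)}$ be its value at the last cut. Before the first reply every $v_j$ is zero, so $h^{(0)}\le\Lambda$.

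Fix $s\ge1$. Between reply $s$ and the cut defining $h^{(s)}$, the constraints in $\beta$ do not change. The existing $v_j$ stay fixed, and new channel uses have $v_j=0$. To bound $h^{(s)}$, we may thus evaluate the sum in (8) immediately after reply $s$.

At that moment, $v_j$ is a function of $(G^-,O')$, where $G^-$ is the transcript just before the reply. Indeed, this pair determines the reply, and $v_j$ does not involve the extra bits. By Cauchy–Schwarz,
$$
\begin{aligned}
\sum_j\mathbb E[\mathbf 1\{X_j\ne0\}v_j]
&=\sum_j\mathbb E\big[\Pr\{X_j\ne0|G^-,O'\}\,v_j\big]\\
&\le C\sqrt{h^{(s-1)}(\ell+\Lambda)}.
\end{aligned}
$$
Here we used (10) just before the reply and (9) just after it. Consequently, for a channel constant $C_1$,
$$h^{(s)}\le\Lambda+C_1\sqrt{(\ell+\Lambda)\,h^{(s-1)}}. \tag{11}$$

**Solving the recursion.** Put $\bar\ell=(1+C_1)^2(\ell+\Lambda)$ and $a_s=\bar\ell^{\,1-2^{-s}}\Lambda^{2^{-s}}$. Then $a_s\ge a_0=\Lambda$. If $h^{(s-1)}\le a_{s-1}$, then (11) gives
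$$h^{(s)}\le(1+C_1)\sqrt{(\ell+\Lambda)a_{s-1}}=a_s.$$
Hence $h^{(t)}\le a_t$.

At the last cut, $\Pi_G$ depends only on $F$, so $I(K;O|F)\le h^{(t)}$. Substituting in (7) and using $\Lambda\le a_t$ proves the theorem. ∎

### B. Proof of Theorem 3

We return to the original channel and work at the last cut. Take a sequence of open-loop protocols achieving $(R_1,R_2)$. Put
$$n_x=\sum_j\Pr\{X_j=x\},\qquad \Sigma=\sum_{x=1}^3n_xD_x.$$
If $T$ is a function of $(A,O,G)$, then (1) and superadditivity of divergence from a product law give
$$\sum_j\mathbb E\big[\Pr\{X_j\ne0|T\}^2\big]\le C\,D(P_{Z^n|T}\|Q_0^n). \tag{12}$$

**Pulse counts.** Let $\bar p(x)=n_x/n$. By convexity, $nD(Q_{\bar p}\|Q_0)\le\tau$. Hence $n_1,n_2,n_3=O(k)$ by (1), and a Taylor expansion gives
$$\Big\|\sum_{x=1}^3n_x\Delta_x\Big\|^2\le(2+o(1))k^2.$$

Let $F'$ be the transcript up to the last channel use. It contains only messages of Alice and Bob, so $A_1$ and $A_2$ are independent given $F'$. Therefore
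$$\Pr\{X_j=3|F'\}\le\Pr\{X_j\ne0|F'\}^2,$$
and (12) gives $n_3\le C\Lambda$. Along a subsequence, $(n_1,n_2)/k$ thus converges to some $w\in\mathcal W$.

**Individual rates.** Let $P'$ be the law of $(A,O,F)$ when Charlie's channel is replaced by $P_0$ on inputs $0,1$, and by $P_2'=(1-\zeta)P_2+\zeta P_0$ on inputs $2,3$. This channel ignores Alice's input. By the factorization (5), in which $\alpha$ splits into a factor for each transmitter, $A_1$ and $(A_2,O)$ are independent given $F$ under $P'$. Hence
$$I(A_1;A_2,O|F)\le D(P\|P')=n_1D_1+n_2D(P_2\|P_2')+n_3D(P_3\|P_2').$$
Apply Fano's inequality to $K_1$, divide by $k$, and let $n\to\infty$ and then $\zeta\to0$. This gives $R_1\le w_1D_1$. Symmetrically, $R_2\le w_2D_2$, which proves the inclusion.

**Sum rate.** Comparison with the channel that always outputs $P_0$ gives $I(A;O|F)\le\Sigma$ in the same way. Put $\gamma=I(A;O|G)$. Since $K$ is a function of $(A,F)$,
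$$I(K;O|F)=I(A;O|F)-\gamma\le\Sigma-\gamma. \tag{13}$$
As in Tyagi's work [4], a nearly optimal key must therefore leave the two sides nearly independent. We show that short replies prevent this.

Since $I(O;Z^n|G)\le\gamma$, equations (5) and (6) give
$$D(P_{Z^n|GO}\|Q_0^n)\le\Lambda+\gamma, \tag{14}$$
$$D(P_{O|G}\|\Pi^0)\le D(P_{O|AG}\|\Pi^0)=\Sigma+H(G|A)\le\Sigma+\ell. \tag{15}$$

Let $\mu_j$ be the law of $Y_j$ given $(G,\Omega,Y^{j-1})$. Let $\mu_j^i$ be this law conditioned also on $X_j=i$. Given only $X_j=i$, the output has law $P_i$. For $i\in[2]$, convexity and the triangle inequality therefore yield
$$n_iV(P_i,P_0)\le\sum_j\mathbb E[\mathbf 1\{X_j=i\}V(\mu_j^i,\mu_j)]+\sum_j\mathbb E[\mathbf 1\{X_j=i\}V(\mu_j,P_0)].$$

We have $\sum_jI(X_j;Y_j|G,\Omega,Y^{j-1})\le\gamma$. By Pinsker's inequality and Cauchy–Schwarz, the first sum is at most $\sqrt{n_i\gamma/2}$.

In the second sum, condition on $(G,O)$ and apply Cauchy–Schwarz. Equations (12) and (14) bound one factor. Pinsker's inequality and (15) bound the other. The sum is thus at most $C\sqrt{(\Lambda+\gamma)(\Sigma+\ell)}$.

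Suppose $\ell\le rk$. Since $\gamma\le\Sigma=O(k)$, we may pass to a further subsequence on which $\gamma/k\to\gamma_*$. By (A3) and the boundedness of $\mathcal W$, we obtain $w_i\le C\sqrt{\gamma_*(1+r)}$. Writing $s=w_1D_1+w_2D_2\le R_\Sigma$, equations (7) and (13) give
$$R_1+R_2\le s-\gamma_*\le s-\frac{cs^2}{1+r}.$$
Considering $s\le R_\Sigma/2$ and $s>R_\Sigma/2$ separately proves the claim. Both conclusions of the theorem pass to the closed convex hull. ∎

## VI. Conclusion

Against a dominating warden, we determined the order of the receiver's public communication needed for positive CSK rates, for every number of replies. With at least two replies, any larger order attains the outer bound of [15].

Three questions remain open. First, we have not determined the two-user region with exactly one reply. Second, Theorem 3 covers only open-loop protocols. Earlier replies could let Alice and Bob synchronize their pulses, and we do not claim that $\mathcal R_{\rm out}$ is then an outer bound. Third, our upper and lower constants in the $\Theta(1/r)$ law do not match.

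## Appendix

### A. Proof of Lemma 5

**Part 1.** For $a\in\mathbb Z_q$, put $\psi(a)=\mathbf y$ if $[a/q,(a+1)/q)\subseteq I_{\mathbf y}$, and leave $\psi(a)$ undefined if there is no such $\mathbf y$. A uniform $a$ has $\psi(a)=\mathbf y$ with probability at most $P_0^N(\mathbf y)$. Moreover, $\psi(\Theta_i)=\tilde{\mathbf Y}_i$ except with probability at most $2\lambda^N/q\le2e^{-N}$.

Let $L_i^\zeta=(1-\zeta)L_i+\zeta$. The *score* of $\mathbf y$ is the sum of $\log L_i^\zeta(y_f)$ over the frames $f$ in which user $i$ sent a pulse. The user looks for a unique $s$ such that $\psi(F_i-\phi_i(W_i,s))$ is defined and has score above $(D_i-3\zeta)b_i$.

For $s\ne K_i$, the argument of $\psi$ is uniform and independent of the pulses. Since $\mathbb E_{P_0}L_i^\zeta=1$, Markov's inequality and a union bound show that a wrong value passes with probability at most
$$M_ie^{-(D_i-3\zeta)b_i}\le e^{-\zeta b_i}.$$

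Averaged over the codebook, the score of $\tilde{\mathbf Y}_i$ is a sum of $N$ i.i.d. terms. Each has absolute value at most $C_\zeta$ and variance at most $C_\zeta\theta_i$. In a hidden stage, the slots coincide with probability $1/J$. For large $J$, the mean score is therefore at least
$$\big(D_i+\log(1-\zeta)-C_\zeta/J\big)b_i\ge(D_i-2\zeta)b_i.$$
In a plain stage, the term $C_\zeta/J$ is absent. By Bernstein's inequality, the score fails the test with probability at most $e^{-c_\zeta b_i}$. Adding the three error probabilities proves part 1.

**Part 2.** Fix the slots of one frame. Consider the density of $(\tilde Y_1,\tilde Y_2,Z^J)$ with respect to $P_0\times P_0\times Q_0^J$. Conditioned on no pulse, it equals $1$. Conditioned on any choice of pulses, it is at most $\lambda^4$. The unconditional density thus lies in
$$[1-2\theta,\ 1+2\theta\lambda^4]. \tag{16}$$
The divergence of a frame is therefore at most $C\theta^2$. Summing over frames and applying data processing for each fixed pair of keys proves part 2.

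**Part 3.** Let $\bar Q$ be the law of $Z^J$ in a frame with independent uniform slots, and put $\bar P=P^{\rm U}\times\bar Q^N$. The density of $\bar Q$ with respect to $Q_0^J$ also lies in (16), whose lower end is at least $1/2$. For fixed slots, the frame law therefore has $\chi^2$-divergence at most $C\theta^2$ from $P_0\times P_0\times\bar Q$.

Fix the keys. Let $1+g_{v_1v_2}$ be the density of $(F_1,F_2,Z^{NJ})$ with respect to $\bar P$ when the indices are $(v_1,v_2)$. Tensorization and data processing give
$$\mathbb E_{\bar P}\,g_{v_1v_2}^2\le e^{C\theta^2N}.$$

The masks and patterns are uniform, so the codebook average of $g_{v_1v_2}$ is identically zero. Also, $g_{v_1v_2}$ and $g_{v_1'v_2'}$ are independent when $v_1\ne v_1'$ and $v_2\ne v_2'$. In the square of $\Gamma^{-2}\sum g_{v_1v_2}$, at most $2\Gamma^3$ terms thus have nonzero average. By Cauchy–Schwarz, the mixture over indices has expected $\chi^2$-divergence at most $2e^{C\theta^2N}/\Gamma$ from $\bar P$.

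The codebook average of this mixture is $\bar P$. Its expected divergence from the target law is therefore its expected divergence from $\bar P$, plus $ND(\bar Q\|Q_0^J)$. Hence
$$\mathbb E\Lambda_{\rm st}\le\frac{2e^{C\theta^2N}}{\Gamma}+ND(\bar Q\|Q_0^J). \tag{17}$$

Write the density of $\bar Q$ as $1+\xi$, and put $\xi_i=(\theta_i/J)\sum_{j\le J}\Delta_i(Z_j)$. Two pulses fall in the same position with probability $\theta_1\theta_2/J$, so
$$|1+\xi-(1+\xi_1)(1+\xi_2)|\le C\theta^2/J.$$
Under $Q_0^J$, each $\xi_i$ is a sum of independent, bounded, centered terms, and $\mathbb E\xi_i^6\le C\theta^6/J^3$. Thus $\xi-\xi_1-\xi_2$ has $L^3$ norm at most $C\theta^2/J$. Using $(1+x)\log(1+x)\le x+x^2/2+|x|^3$ for $x\ge-1$, we obtain
$$D(\bar Q\|Q_0^J)\le\frac{\|\theta_1\Delta_1+\theta_2\Delta_2\|^2}{2J}+\frac{C\theta^3}{J^{3/2}}.$$
By (A2), $\|\theta_1\Delta_1+\theta_2\Delta_2\|\ge c\theta$. Substituting in (17) gives (3). ∎

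### B. Proof of Lemma 6

Both inequalities follow from one comparison. Let $\Xi_g$ be any family of laws for $O$ with $P_{O|G=g}\ll\Xi_g$. Let $\nu_j$ be the conditional law of $Y_j$ given $(\Omega,Y^{j-1})$ under $\Xi_G$. Let $\kappa_j$ be the kernel of a maximal coupling from $P_0$ to $\nu_j$, so that
$$P_0\kappa_j=\nu_j,\qquad \kappa_j(y|y)=\min\{1,\nu_j(y)/P_0(y)\}.$$
For an input sequence $x$, define the probability law
$$\Xi_g^x(o)=\Xi_g(\omega)\prod_j(P_{x_j}\kappa_j)(y_j).$$

**Lemma 7.** If Willie dominates Charlie, then
$$D(P_{O|G}\|\Xi_G)\le\Lambda+C\,D(P_{O|AG}\|\Xi_G^X).$$

*Proof.* Choose $s\in(0,1]$ with $(1+s)\lambda^s\eta\le1$. We first show that any three laws $\mu,\tilde\mu,\nu$ with $\tilde\mu\le\lambda\nu$ satisfy
$$D(\mu\|\nu)\le(1+1/s)D(\mu\|\tilde\mu)+(1+s)\lambda^sD(\tilde\mu\|\nu). \tag{18}$$
We may assume $\mu\ll\tilde\mu$. With $f=\tilde\mu/\nu$, we have $D(\mu\|\nu)=D(\mu\|\tilde\mu)+\mathbb E_\mu\log f$. The Donsker–Varadhan inequality gives
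$$s\,\mathbb E_\mu\log f\le D(\mu\|\tilde\mu)+\log\mathbb E_\nu f^{1+s}\le D(\mu\|\tilde\mu)+\mathbb E_\nu f^{1+s}-1.$$
For $0\le x\le\lambda$,
$$\frac{x^{1+s}-1-(1+s)(x-1)}s\le(1+s)\lambda^s\,(x\log x-x+1).$$
Indeed, both sides and their first derivatives vanish at $1$, and their second derivatives are ordered. Substituting $x=f$ and averaging under $\nu$ proves (18).

Now exchange Willie's outputs for Charlie's, one at a time. Define
$$d_j=D\big(P_{\Omega Y^jZ_{j+1}^m|G}\,\big\|\,\Xi_G(\omega,y^j)\times Q_0^{m-j}\big),\qquad U_j=(G,\Omega,Y^{j-1},Z_{j+1}^m).$$
Then $d_m=D(P_{O|G}\|\Xi_G)$, and the chain rule gives
$$d_j-d_{j-1}=D(P_{Y_j|U_j}\|\nu_j)-D(P_{Z_j|U_j}\|Q_0).$$

Fix a value of $U_j$, which also fixes $\kappa_j$. Let $p$ be the conditional law of $X_j$, so that $Z_j$ has law $Q_p$. We have $P_p\kappa_j\le\lambda\nu_j$. By data processing and domination,
$$D(P_p\kappa_j\|\nu_j)\le D(P_p\|P_0)\le\eta D(Q_p\|Q_0).$$
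Apply (18) with $\tilde\mu=P_p\kappa_j$ and $\nu=\nu_j$. By the choice of $s$, its last term is at most $D(Q_p\|Q_0)$. Averaging over $U_j$ gives
$$
\begin{aligned}
d_j-d_{j-1}&\le(1+1/s)\,D(P_{Y_j|U_j}\|P_p\kappa_j)\\
&\le(1+1/s)\,D(P_{Y_j|AG\Omega Y^{j-1}}\|P_{X_j}\kappa_j).
\end{aligned}
$$
The second step uses joint convexity and the independence of $Z^m$ and $O$ given $(A,G)$. The same two facts and (6) give
$$d_0=D(P_{Z^m|G}\|Q_0^m)+D(P_{\Omega|GZ^m}\|\Xi_G)\le\Lambda+D(P_{\Omega|AG}\|\Xi_G),$$
where $\Xi_G$ here denotes its marginal on $\Omega$. Summing over $j$ and using the chain rule proves Lemma 7. ∎

**Proof of (8).** Take $\Xi_g=\Pi_g$. The function $P^0(a,g)=P(a)\alpha(a,g)\pi(g)$ is a probability law: it describes $(A,G)$ when Charlie's outputs are pure noise. By (5),
$$D(P_{O|AG}\|\Xi_G^X)=-D(P_{AG}\|P^0)+\sum_j\mathbb E\log\frac{\nu_j(Y_j)L_{X_j}(Y_j)}{(P_{X_j}\kappa_j)(Y_j)}.$$
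The first term is nonpositive, and the ratio equals $1$ when $X_j=0$. For every input $x$,
$$(P_x\kappa_j)(y)\ge P_x(y)\kappa_j(y|y)=L_x(y)\min\{P_0(y),\nu_j(y)\}.$$
The ratio is therefore at most $\max\{1,\nu_j(Y_j)/P_0(Y_j)\}\le1+\lambda v_j$. Lemma 7 now gives (8).

**Proof of (9).** Take $\Xi_g=\Pi^0$, so that every coupling kernel is the identity. By (5) and (6),
$$D(P_{O|AG}\|\Xi_G^X)=H(G|A)\le\ell.$$
Lemma 7 gives $h':=D(P_{O|G}\|\Pi^0)\le\Lambda+C\ell$. Also $h\le h'$, because $\pi(g)\le1$.

Return to the laws $\nu_j$ defined from $\Pi_G$, and let $\mu_j=P_{Y_j|G\Omega Y^{j-1}}$. The triangle inequality, Pinsker's inequality and the chain rule give
$$\sum_j\mathbb Ev_j^2\le2\sum_j\mathbb E\big[V(\mu_j,\nu_j)^2+V(\mu_j,P_0)^2\big]\le h+h'\le C(\ell+\Lambda).\qquad∎$$

## References

[1] U. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, 1993.

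[2] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography. I. Secret sharing," *IEEE Trans. Inf. Theory*, 1993.

[3] I. Csiszár and P. Narayan, "Common randomness and secret key generation with a helper," *IEEE Trans. Inf. Theory*, 2000.

[4] H. Tyagi, "Common information and secret key capacity," *IEEE Trans. Inf. Theory*, 2013.

[5] J. Liu, P. Cuff and S. Verdú, "Secret key generation with limited interaction," arXiv:1601.00899.

[6] M. Bafna, B. Ghazi, N. Golowich and M. Sudan, "Communication-rounds tradeoffs for common randomness and secret key generation," arXiv:1808.08907.

[7] N. Golowich and M. Sudan, "Round complexity of common randomness generation: The amortized setting," arXiv:1909.00323.

[8] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, 2016.

[9] L. Wang, G. W. Wornell and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, 2016.

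[10] K. S. K. Arumugam and M. R. Bloch, "Covert communication over a $K$-user multiple access channel," arXiv:1803.06007.

[11] M. Tahmasbi and M. R. Bloch, "Covert secret key generation," *Proc. IEEE Conf. Communications and Network Security*, 2017.

[12] M. Tahmasbi and M. R. Bloch, "Covert secret key generation with an active warden," arXiv:1901.02044.

[13] J. M. Arrazola and R. Amiri, "Secret key expansion from covert communication," arXiv:1708.09103.

[14] M. Tahmasbi and M. R. Bloch, "Toward undetectable quantum key distribution over bosonic channels," arXiv:1904.12363.

[15] Y. Zhang, L. Zhou and Q. Zhang, "Capacity region for covert secret key generation over multiple access channels," arXiv:2504.05828.

[16] Y. Steinberg, "Resolvability theory for the multiple-access channel," *IEEE Trans. Inf. Theory*, 1998.

[17] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

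[18] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

[19] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg, "Batched bandit problems," *Ann. Statist.*, 2016.
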